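\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{Limits to Inferring Comprehensive Cohort Causal Effects under Tilted Confounding and Single Index Outcome Models with Many Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many covariates can be included in an exponential tilt sensitivity analysis of the comprehensive cohort causal effect (CCCE). We assume a bounded outcome that follows smooth single index models in $p$ covariates, positivity, bounded fourth moments of the covariates, and at least one nonzero sensitivity parameter. For $p\le n$, the minimax absolute error is of order $n^{-1/2}+(p/n)\log(en/p)$. Uniformly $\sqrt n$-consistent estimation is therefore possible if and only if $p=O(\sqrt n/\log n)$. The lower bound holds in a benchmark where the covariates are standard Gaussian and consent, treatment and missingness are independent of them with known probabilities. For this benchmark and $\sqrt n/\log n\ll p\ll n$, we also find the exact asymptotic constant. It is inversely proportional to the order of smoothness of the link, and it does not depend on the fraction of patients who consent to randomization. The estimators that attain these bounds use exhaustive search.
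\end{abstract}

\section{Introduction}

A comprehensive cohort study follows both the patients who agree to enter a randomized controlled trial (RCT) and those who choose their own treatment in a parallel observational study (OBS) \citep{olschewski}. The average effect over both groups is the comprehensive cohort causal effect (CCCE). It describes a broader population than the trial effect does, but it is exposed to confounding in the OBS. \citet{xu}, building on \citet{nabi}, index this confounding by exponential tilts. They fit single index models for the outcome and additive models for treatment and missingness, and they obtain a $\sqrt n$-consistent one-step estimator when the number of covariates is fixed.

The usual way to make small sensitivity parameters credible is to adjust for more covariates. \citet{xu} report that sample size restricted their analysis of the TOIB study to four. The remainder of their estimator contains a term that is quadratic in the error of the outcome model, and that error grows with the number $p$ of covariates. We ask how large $p$ can be if any estimator is allowed.

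Two lines of research bear on this question. The first concerns second-order remainders. When the nuisance functions have known structure, the remainder can often be reduced: by higher-order influence functions under H\"older smoothness \citep{robins}, or by the jackknife when a linear first step has $p$ of order $\sqrt n$ \citep{cattaneo}. In a linear model with standard Gaussian covariates, the explained variance is $\sqrt n$-estimable even when $p$ is proportional to $n$ \citep{dicker}. When only the accuracy of the nuisance estimates is known, first-order estimators are optimal \citep{balakrishnan,jin}. Closest to our rate result, \citet{gu} show for linear functionals that the squared stochastic error of an outcome learner is attainable without a treatment model. They also show that it is unavoidable in the partially linear model when the treatment regression cannot be estimated. That obstruction is absent when the treatment and missingness mechanisms are known.

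The second line concerns single index models in growing dimension. It includes detection under sparse alternatives \citep{lin} and the sample size needed to recover the index \citep{damian,defilippis}. We are not aware of a result in either line that gives the minimax rate or constant for the tilt functional.

We assume bounded outcomes, smooth single index models, positivity, a moment bound on the covariates and a nonzero tilt. We show that the minimax rate for $p\le n$ is $n^{-1/2}+(p/n)\log(en/p)$. The rate is the same whether the treatment and missingness mechanisms are known or left unspecified. Thus no bias correction extends $\sqrt n$-consistency beyond $p\asymp\sqrt n/\log n$. Our main result is the exact asymptotic risk for $\sqrt n/\log n\ll p\ll n$, in a benchmark with Gaussian covariates and known constant consent, treatment and missingness probabilities. It allows binary, discrete or continuous outcomes.

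The proofs borrow several devices. Cosine links are standard hard instances for learning \citep{song}, and truncated second moments are a standard route to sharp detection thresholds \citep{ingster,nilesweed}. The balancing criterion in Appendix~\ref{app:rate} is adapted from \citet{gu}; see also \citet{hirshberg}. Appendix~\ref{app:exact} uses pairwise comparisons in the spirit of \citet{devroye}, progressive averaging \citep{yang}, and a multiplicative update of the kind studied by \citet{cesa}.

Section~\ref{sec:setup} gives the estimand and the models. Section~\ref{sec:main} states the rate, the exact constant and a consequence for confidence intervals. Section~\ref{sec:alt} treats a sensitivity model for consent. Section~\ref{sec:toib} evaluates the design factors for the TOIB study, and Section~\ref{sec:disc} discusses limitations. The Appendix contains the proofs.

\section{Notation, Estimands, and Modeling Assumptions}\label{sec:setup}

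\subsection{Notation and estimands}

We observe $n$ independent copies of $(X,R,T,M,MY)$. Here $X\in\mathbb R^p$ holds the covariates, $R=1$ indicates the RCT, $T\in\{0,1\}$ is the treatment, and $M=1$ indicates that the outcome $Y$ is observed. The outcome lies in a closed set $\mathcal Y\subseteq[0,1]$ with at least two points. Let $D_{t,r}=\I(T=t,R=r,M=1)$. Let $F_{t,r}(\cdot\mid x)$ be the law of $Y$ given $D_{t,r}=1$ and $X=x$, and let $\mu_{t,r}(x)$ be its mean. We write $F(h)=\int h\,dF$.

For each $t$, fix a sensitivity parameter $\gamma_t\in\mathbb R$ and a continuous, strictly increasing function $s_t:[0,1]\to[0,1]$. The tilt and the tilted mean are
\[
\lambda_t(y)=\exp\{\gamma_ts_t(y)\},\qquad \tau_t(F)=F(y\lambda_t)/F(\lambda_t).
\]
The estimand is $\Psi=\psi_1-\psi_0$, where
\begin{equation}\label{eq:psi}
\psi_t=\E\Big[R\,\mu_{t,1}(X)+\I(R=0,T=t)\,\mu_{t,0}(X)+\I(R=0,T=1-t)\,\tau_t\{F_{t,0}(\cdot\mid X)\}\Big].
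\end{equation}
\citet{xu} show that $\Psi$ equals the CCCE under their Assumptions (A1)--(A5): consistency, positivity, randomization in the RCT, the tilt model in the OBS, and missingness at random. We study $\Psi$ as a functional of the observed data law.

\subsection{Modeling assumptions}

Fix an integer $k\ge1$ and constants $L>0$ and $0<c_0<1/2$.
\begin{itemize}
\item[(B1)] \underline{Covariate moments}: $\E(a'X)^4\le3$ for every unit vector $a$.
\item[(B2)] \underline{Positivity and randomization}: $P(T=t,M=1\mid R=r,X)\ge c_0$ for all $t,r$, and $T\perp X\mid R=1$.
\item[(B3)] \underline{Single index outcomes}: $F_{t,r}(y\mid x)=G_{t,r}(y\mid\theta_{t,r}'x)$ for an unknown unit vector $\theta_{t,r}$ and unknown distribution functions $G_{t,r}(\cdot\mid z)$ on $\mathcal Y$. For every $y$, the map $z\mapsto G_{t,r}(y\mid z)$ and its first $k-1$ derivatives are $L$-Lipschitz.
\item[(B4)] \underline{Benchmark design}: $X\sim N(0,I_p)$, and $(R,T,M)$ is independent of $X$ with a fixed, known law that satisfies (B2) and gives positive probability to all eight cells.
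\end{itemize}
Let $\cP_p$ be the set of laws satisfying (B1)--(B3), and let $\cQ_p\subset\cP_p$ be the subset satisfying (B4). In $\cQ_p$ only the outcome laws are unknown, and we write $\pi_{t,r}=P(T=t\mid R=r)$ and $\eta_{t,r}=P(M=1\mid T=t,R=r)$. Adding the additive logistic models of \citet{xu} to (B1)--(B3) gives a model between $\cQ_p$ and $\cP_p$. The minimax risk over a model $\mathcal M$ is
\[
\cR_n(\mathcal M)=\inf_{\widehat\Psi}\sup_{P\in\mathcal M}\E_P|\widehat\Psi-\Psi(P)|.
\]

\section{Limits on Estimation and Inference}\label{sec:main}

\subsection{Minimax rate}

\begin{theorem}\label{thm:rate}
Suppose $(\gamma_0,\gamma_1)\ne(0,0)$, and let
\[
a_{n,p}=\frac1{\sqrt n}+\frac pn\log\frac{en}{p}.
\]
There are positive constants $c,C,n_0$, not depending on $n$ or $p$, such that for $n\ge n_0$, $1\le p\le n$ and every model $\cQ_p\subseteq\mathcal M\subseteq\cP_p$,
\[
c\,a_{n,p}\le\cR_n(\mathcal M)\le C\,a_{n,p}.
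\]
For $p>n\ge n_0$, $\cR_n(\mathcal M)\ge c$. Hence the minimax risk is $O(n^{-1/2})$ if and only if $p=O(\sqrt n/\log n)$, and it tends to zero if and only if $p=o(n)$.
\end{theorem}

See Appendices~\ref{app:lower} and~\ref{app:rate} for a proof.

\textbf{Remark 1:} When $\gamma_0=\gamma_1=0$, inverse probability weighting has risk $O(n^{-1/2})$ over $\cQ_p$ for every $p$. In the benchmark, the cost of dimension is therefore due entirely to the sensitivity analysis.

\textbf{Remark 2:} The limit theorem of \citet{xu} concerns a fixed law and fixed $p$, so Theorem~\ref{thm:rate} does not contradict it. Our result bounds how far it can be extended, even with known propensities and links of any fixed order of smoothness.

\subsection{Exact asymptotic risk}

For a law $F$ on $\mathcal Y$, define two functions with mean zero under $F$:
\begin{equation}\label{eq:uv}
u(y)=\frac{\lambda_t(y)}{F(\lambda_t)}-1,\qquad v(y)=\frac{\lambda_t(y)\{y-\tau_t(F)\}}{F(\lambda_t)}.
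\end{equation}
Here $F(u^2)$ is the $\chi^2$ divergence of the tilted law from $F$, and $v$ is the influence function of the tilted mean. Put
\[
\kappa_t(F)=\sqrt{F(u^2)\,F(v^2)},\qquad \kappa_t=\sup_F\kappa_t(F),\qquad \eps_n=\frac pn\log\frac np.
\]
The supremum is over all laws on $\mathcal Y$. It is finite, and it is positive exactly when $\gamma_t\ne0$.

\begin{theorem}\label{thm:exact}
Let $p=p_n$ satisfy $p/n\to0$ and $p\log n/\sqrt n\to\infty$. Then
\begin{equation}\label{eq:exact}
\lim_{n\to\infty}\frac{\cR_n(\cQ_p)}{\eps_n}=\frac{w_0\kappa_0+w_1\kappa_1}{2k},\qquad\text{where}\quad w_t=\frac{\pi_{1-t,0}}{\pi_{t,0}\,\eta_{t,0}}.
\end{equation}
\end{theorem}

See Appendices~\ref{app:lower} and~\ref{app:exact} for a proof.

\textbf{Remark 3:} The limit is the same for every fixed $P(R=1)\in(0,1)$. Raising the consent rate lowers the weight of the OBS in the CCCE. It also lowers the number of OBS outcomes, and at this order the two effects cancel.

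\textbf{Remark 4:} For $\mathcal Y=\{0,1\}$ and $\Lambda=\lambda_t(1)/\lambda_t(0)$, substitution in \eqref{eq:uv} gives
\[
\kappa_t=\max_{0\le m\le1}\frac{\Lambda\,|\Lambda-1|\,m(1-m)}{(1-m+\Lambda m)^3}.
\]

\begin{corollary}\label{cor:ci}
Let $p$ be as in Theorem~\ref{thm:exact} and $(\gamma_0,\gamma_1)\ne(0,0)$. Let $P_0\in\cQ_p$ have fixed, nondegenerate outcome laws that do not depend on $X$. If an interval $I_n$ has length $o_P(\eps_n)$ under $P_0$, then $\inf_{P\in\cQ_p}P\{\Psi(P)\in I_n\}\to0$.
\end{corollary}

This applies to every interval of length $O_P(n^{-1/2})$, whether it is calibrated by a normal approximation or by a bootstrap.

\subsection{Origin of the constant}

The lower bound adds a small, rapidly oscillating dependence on $X$ in a random direction. Smoothness permits frequencies up to about $\omega=(n/p)^{1/(2k)}$. At that frequency there are about $\omega^p$ essentially different directions. The perturbation cannot be detected until its Kullback--Leibler information in the sample reaches $p\log\omega$. It leaves the marginal outcome means unchanged, but it moves $\Psi$ because $\tau_t$ is curved. The quadratic term of $\tau_t$ at $F$ has extreme eigenvalues $\{-F(uv)\pm\kappa_t(F)\}/2$, whose difference is $\kappa_t(F)$.

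The upper bound must rule out a harder configuration, in which the positive and negative curvature are exploited at different outcome laws in different regions of the covariate space. We show that a region where the relevant outcome moments differ appreciably from their averages reveals the index accurately enough for its own contribution to be $o(\eps_n)$. Elsewhere the curvature and noise are those of a single law $F$. There we confine the bias of a one-step estimator to a known interval and subtract its midpoint.

\section{Alternative Sensitivity Model}\label{sec:alt}

Following \citet{dahabreh}, \citet{xu} also consider tilting the RCT outcome law to obtain the law of the potential outcome in the OBS. The estimand becomes $\Psi'=\psi_1'-\psi_0'$, where
\[
\psi_t'=\E\big[R\,\mu_{t,1}(X)+(1-R)\,\tau_t\{F_{t,1}(\cdot\mid X)\}\big]
\]
and $\tau_t$ is computed with a parameter $\gamma_t'$.

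\begin{theorem}\label{thm:alt}
Add the condition $P(R=1\mid X)\ge c_0$ to (B2). Then Theorems~\ref{thm:rate} and~\ref{thm:exact} hold for $\Psi'$, with $\gamma_t'$ in place of $\gamma_t$ and with $w_t$ replaced by
\[
w_t'=\frac{P(R=0)}{P(R=1)\,\pi_{t,1}\,\eta_{t,1}}.
\]
\end{theorem}

See Appendix~\ref{app:alt} for a proof. \citet{xu} relate $\gamma_t$ to $\gamma_t'$ by matching the two estimands. That correspondence depends on the unknown law, and the two analyses have different statistical costs. As the consent rate approaches one, the constant for $\Psi'$ tends to zero, while the constant for $\Psi$ stays fixed.

\section{The TOIB Study}\label{sec:toib}

The factors $w_t$ and $w_t'$ can be computed from the counts in \citet{xu}. In the OBS, 215 patients chose topical treatment ($t=1$) and 75 chose oral treatment ($t=0$). The corresponding RCT counts are 133 and 140. Using the overall response rate of $0.801$ in every cell gives
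\[
w_1=0.44,\qquad w_0=3.58,\qquad w_1'=2.72,\qquad w_0'=2.59.
\]
In a large benchmark cohort with these proportions and $\kappa_0=\kappa_1$, the oral OBS group would contain 13\% of the patients and account for 89\% of the constant in \eqref{eq:exact}. TOIB itself has few covariates and does not satisfy (B4). These figures illustrate the design factors and are not error bounds for that study.

\section{Discussion}\label{sec:disc}

Under (B1)--(B3) and a nonzero tilt, $\sqrt n/\log n$ is the largest order of dimension at which the CCCE is uniformly $\sqrt n$-estimable. Better treatment or missingness models cannot raise this limit. In the benchmark, a smoother link improves only the constant.

Three limitations remain. First, the exact constant is proved for $\cQ_p$; for larger models, \eqref{eq:exact} is a lower bound. Second, the least favorable links are weak and oscillating. We do not determine the risk when links are required to be monotone or bounded away from constant. Third, our estimators use knowledge of the model constants and search over exponentially many directions. We make no claim that their risks are attainable in polynomial time.

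\appendix
\section*{Appendix}

Appendix~\ref{app:aux} collects notation and standard tools. Appendix~\ref{app:lower} proves both lower bounds and Corollary~\ref{cor:ci}. Appendices~\ref{app:rate} and~\ref{app:exact} prove the upper bounds in Theorems~\ref{thm:rate} and~\ref{thm:exact}. Appendix~\ref{app:alt} proves Theorem~\ref{thm:alt}.

\section{Notation and Auxiliary Results}\label{app:aux}

Constants $C$ may change from line to line and never depend on $n$, $p$ or the unknown law. We write $\ell=\log(n/p)$, so that $\eps_n=p\ell/n$. The average over the subsample in use is $\PN$. The symbols $\E_X$ and $P_X$ integrate over a new observation with fitted quantities held fixed, and $\|f\|^2=\E_X|f(X)|^2$. A box is a product of at most five fixed compact intervals.

If $h$ is continuous and of bounded variation, then
\[
\int h\,dG(\cdot\mid z)=h(1)-\int_0^1G(y\mid z)\,dh(y).
\]
Under (B3), this function of $z$ and its first $k-1$ derivatives are therefore $C$-Lipschitz. This covers every function $y^i\lambda_t(y)^j$ used below.

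We also use the volume bound: a subset of a ball of radius $d$ in $\mathbb R^p$ contains a $\Delta$-net of itself with at most $(1+2d/\Delta)^p$ points.

\begin{lemma}\label{lem:max}
Let $U_f$, for $f$ in a finite set $\cN$, be functions of one observation with $|U_f|\le b$ and $\E U_f\le d-c\,\E U_f^2$, where $c>0$. Put $c'=\min(c,1/b)$. For $N$ independent observations and $x>0$, with probability at least $1-e^{-x}$,
\[
\max_f\PN U_f\le d+\frac{\log|\cN|+x}{c'N}.
\]
\end{lemma}

\textbf{Proof of Lemma~\ref{lem:max}} Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\E e^{c'U_f}\le e^{c'd}$. Apply Markov's inequality to $\sum_f\exp(c'N\PN U_f)$. \hfill$\square$

\begin{lemma}\label{lem:ls}
Let $Z$, $f$ and the members of a finite class $\cN$ take values in a box. Let $\Omega$ be a bounded nonnegative weight with $\E[\Omega\{Z-f(X)\}\mid X]=0$, and put $d(h)=\E_X[\Omega|h-f|^2]$. If $\widehat f$ minimizes $\PN[\Omega|Z-h(X)|^2]$ over $h\in\cN$, then with probability at least $1-2e^{-x}$,
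\[
d(\widehat f)\le4\min_{h\in\cN}d(h)+C(\log|\cN|+x)/N.
\]
\end{lemma}

\textbf{Proof of Lemma~\ref{lem:ls}} The excess loss $V_h=\Omega(|Z-h|^2-|Z-f|^2)$ has mean $d(h)$ and second moment at most $Cd(h)$. Let $h^\circ$ minimize $d$. Apply Lemma~\ref{lem:max} to the family $d(h)/2-V_h$ and to $V_{h^\circ}-2d(h^\circ)$. Then use $\PN V_{\widehat f}\le\PN V_{h^\circ}$. \hfill$\square$

\begin{lemma}\label{lem:net}
Fix a box and a Lipschitz constant. For $0<\zeta\le1$ there is a class $\mathcal G_\zeta$ of box-valued functions on $\mathbb R$, with $\log|\mathcal G_\zeta|\le C/\zeta$, such that every box-valued $g$ with that Lipschitz constant has a $g^\circ\in\mathcal G_\zeta$ satisfying $|g(z)-g^\circ(z)|\le\zeta(1+z^2)$ for all $z$.
\end{lemma}

\textbf{Proof of Lemma~\ref{lem:net}} Bounded Lipschitz functions on a unit interval have supremum-norm entropy at most $C/\Delta$ at resolution $\Delta$ \citep[Theorem 2.7.1]{vw}. On $[j,j+1)$ use the resolution $\zeta(1+j^2)/3\le\zeta(1+z^2)$. One constant function suffices once this exceeds the diameter of the box. Summing the entropies over $j\in\mathbb Z$ gives $C/\zeta$. \hfill$\square$

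For a finite set $\Theta$ of unit vectors, let $\cN(\Theta)=\{x\mapsto g(\theta'x):g\in\mathcal G_\zeta,\ \theta\in\Theta\}$. The box and Lipschitz constant are those of the regression being estimated. Under (B1),
\begin{equation}\label{eq:approx}
\|g(\theta'X)-g^\circ(\theta^{\circ\prime}X)\|\le C(|\theta-\theta^\circ|+\zeta).
\end{equation}

\section{Lower Bounds}\label{app:lower}

\subsection{An undetectable perturbation}

Suppose $p\to\infty$ and $n/p\to\infty$. Define
\[
\omega=\Big(\frac{n}{p\ell^2}\Big)^{1/(2k)},\qquad H=p\log\omega=\{1+o(1)\}\frac{p\ell}{2k},\qquad
\varphi(z)=\frac{\sqrt2\,(\cos\omega z-e^{-\omega^2/2})}{1-e^{-\omega^2}}.
\]
Then $\omega\to\infty$, and eventually $|\varphi^{(j)}|\le2\omega^j$ for all $j\ge0$. If $U,U^*$ are standard normal with correlation $\rho$, then $\E[\cos\omega U\cos\omega U^*]=e^{-\omega^2}\cosh(\omega^2\rho)$. Hence $\E\varphi(U)=0$ and
\[
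\E[\varphi(U)\varphi(U^*)]=\mathcal K(\rho):=\frac{\sinh^2(\omega^2\rho/2)}{\sinh^2(\omega^2/2)}.
\]

Let $P_0\in\cQ_p$ have fixed outcome laws that do not depend on $X$. Choose a cell $D=D_{t,r}$, with $q=P(D=1)$ and outcome law $F$. Fix $\xi\in(0,1)$ and a bounded function $h$ with $F(h)=0$ and $F(h^2)\le1$. For a unit vector $\theta$, obtain $P_\theta$ by replacing $F$ in this cell with
\begin{equation}\label{eq:pert}
\{1+\delta\,\varphi(\theta'x)h(y)\}\,dF(y),\qquad \delta^2=\frac{2(1-\xi)H}{nq}.
\end{equation}
Since $\delta\omega^k=O(\ell^{-1/2})\to0$, we have $P_\theta\in\cQ_p$ for large $n$.

\begin{lemma}\label{lem:mix}
Let $\cL_\theta=dP_\theta^n/dP_0^n$, and let $\overline\cL$ be its average over uniform $\theta$. Then $\E_0|\overline\cL-1|\to0$.
\end{lemma}

\textbf{Proof of Lemma~\ref{lem:mix}} Under $P_\theta$, $\log\cL_\theta$ has variance $O(H)$ and mean
\[
nq\{\delta^2F(h^2)/2+O(\delta^3)\}\le\{1-\xi+o(1)\}H.
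\]
By Chebyshev's inequality, the event $E_\theta=\{\log\cL_\theta\le(1-\xi/2)H\}$ has $P_\theta$-probability tending to one, uniformly in $\theta$. Let $\widetilde\cL$ be the average of $\cL_\theta\I(E_\theta)$. Then $\E_0\widetilde\cL\to1$ and $\E_0|\overline\cL-\widetilde\cL|\to0$. It remains to show $\E_0\widetilde\cL^2\le1+o(1)$.

Let $\theta,\theta^*$ be independent and uniform, with inner product $\rho$. We have $\E_0\cL_\theta\cL_{\theta^*}=\{1+q\delta^2F(h^2)\mathcal K(\rho)\}^n$, and so
\begin{equation}\label{eq:pair}
\E_0[\cL_\theta\cL_{\theta^*}\I(E_\theta\cap E_{\theta^*})]\le\min\big\{e^{2H\mathcal K(\rho)},\ e^{(1-\xi/2)H}\big\}.
\end{equation}
Put $a=\omega^{-2+\xi/2}$, which is eventually below $1/2$.

Suppose first that $|\rho|\le1-a$. The function $\sinh(x)/x$ increases for $x>0$, and $\sinh\{x(1-a)\}\le e^{-ax}\sinh x$. Therefore $\mathcal K(\rho)\le4\rho^2\exp(-\omega^{\xi/2})$, which gives $2H\mathcal K(\rho)\le b\,p\rho^2$ with $b=8\log\omega\,\exp(-\omega^{\xi/2})\to0$. The even moments of $\sqrt p\,\rho$ are at most those of a standard normal variable. This range thus contributes at most $(1-2b)^{-1/2}\to1$.

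For the remaining range, $1-\rho^2$ has the Beta$\{(p-1)/2,1/2\}$ law, which is stochastically larger than Beta$\{(p-1)/2,1\}$. Hence $P(|\rho|>1-a)\le(2a)^{(p-1)/2}$. By the second bound in \eqref{eq:pair}, this range contributes at most
\[
e^{(1-\xi/2)H}(2a)^{(p-1)/2}=\exp[-\{\xi/4+o(1)\}H]\to0.\qquad\square
\]

\subsection{Proof of the lower bound in Theorem~\ref{thm:exact}}

Apply \eqref{eq:pert} to the cell $D_{t,0}$. The first two terms of \eqref{eq:psi} do not change, because $\E\varphi(\theta'X)=0$. With $z=\delta\varphi(\theta'x)$, the tilted mean at $x$ is
\[
\tau_t(F)+\frac{zF(hv)}{1+zF(hu)}.
\]
Its expectation is $\tau_t(F)-\delta^2F(hu)F(hv)+O(\delta^3)$ and does not depend on $\theta$. Since $P(R=0,T=1-t)/q=w_t$, the change in $\psi_t$ is
\begin{equation}\label{eq:shift}
-\frac{1-\xi}{k}\,w_t\,F(hu)F(hv)\,\eps_n+o(\eps_n).
\end{equation}

If $\kappa_t(F)>0$, let $\bar u,\bar v$ be $u,v$ scaled to unit norm in $L_2(F)$. Let $h^\pm$ be $\bar u\pm\bar v$ scaled to unit norm, or zero if that function vanishes in $L_2(F)$. If $\kappa_t(F)=0$, let $h^\pm=0$. In all cases $h^\pm$ is bounded and
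\[
F(h^\pm u)\,F(h^\pm v)=\{F(uv)\pm\kappa_t(F)\}/2.
\]

Now perturb both OBS cells, with base laws $F_0,F_1$ and independent uniform directions. The first mixture uses $h^-$ for $t=1$ and $h^+$ for $t=0$. The second reverses these choices. By \eqref{eq:shift}, $\Psi$ is constant within each mixture, and its two values differ by
\[
\frac{1-\xi}{k}\sum_tw_t\kappa_t(F_t)\,\eps_n+o(\eps_n).
\]
The likelihood ratio of each mixture is a product $\overline\cL_0\overline\cL_1$. Under $P_0$, given all $(X_i,R_i,T_i,M_i)$, the factors are independent with mean one. Lemma~\ref{lem:mix} gives
\[
\E_0|\overline\cL_0\overline\cL_1-1|\le\E_0|\overline\cL_0-1|+\E_0|\overline\cL_1-1|\to0.
\]
The total variation distance between the mixtures therefore tends to zero. By the two-point bound, the minimax absolute error is at least $1/2-o(1)$ times the difference in $\Psi$. Let $\xi\downarrow0$ and take the supremum over $F_0,F_1$. We obtain
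\begin{equation}\label{eq:liminf}
\liminf\cR_n(\cQ_p)/\eps_n\ge(w_0\kappa_0+w_1\kappa_1)/(2k)
\end{equation}
along every sequence with $p\to\infty$ and $n/p\to\infty$. \hfill$\square$

\subsection{Proof of the lower bound in Theorem~\ref{thm:rate}}

Take two outcome laws in one RCT cell, free of $X$, that put masses $1/2\pm n^{-1/2}/4$ on two points of $\mathcal Y$ in opposite orders. Their sample Kullback--Leibler divergence is bounded, so $\cR_n(\cQ_p)\ge cn^{-1/2}$ for every $p$.

Since \eqref{eq:liminf} holds along every such sequence, there is $K\ge e$ such that $\cR_n(\cQ_p)\ge c\eps_n$ whenever $K\le p\le n/K$. In this range $\log(en/p)\le2\ell$. For $p<K$ we have $a_{n,p}\le Cn^{-1/2}$. For $p>n/K$, use only the first $\lfloor n/K\rfloor$ coordinates. The others are independent noise with a known law, so the risk is at least a positive constant. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:ci}}

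Choose $t$ with $\gamma_t\ne0$ and $h\in\{h^+,h^-\}$ with $F(hu)F(hv)\ne0$. For fixed $J$, form the mixtures \eqref{eq:pert} with $\sqrt{j/J}\,h$ for $j=1,\dots,J$. By \eqref{eq:shift}, their values of $\Psi$ are separated by a constant multiple of $\eps_n$. Under $P_0$, the interval contains at most one of these values with probability tending to one. By Lemma~\ref{lem:mix}, its average coverage over the $J$ mixtures is at most $1/J+o(1)$. Since $J$ is arbitrary, the claim follows. \hfill$\square$

\section{Upper Bound in Theorem~\ref{thm:rate}}\label{app:rate}

Each term of \eqref{eq:psi} has the form $\E[A\tau(X)]$. Here $A$ is an indicator, and $\tau(x)$ is the mean of $Y$ in a cell $D=1$ after tilting by $\lambda$, with $\lambda\equiv1$ for the first two terms. In each case $A$ is constant on $\{D=1\}$. By (B2),
\[
\alpha^*(x):=\E[A\mid X=x]/\E[D\mid X=x]\le1/c_0,
\]
with $0/0=0$. Let $b(x)=\E[\lambda(Y)\mid D=1,X=x]$. Both $b$ and $\tau$ are bounded Lipschitz functions of the index, and $b$ is bounded away from zero.

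Take $\zeta=a_{n,p}/2$ and a $\zeta$-net $\Theta$ of the sphere. Then
\[
\log|\cN(\Theta)|\le p\log(3/\zeta)+C/\zeta\le Cn\,a_{n,p}.
\]
On the first half of the sample, apply Lemma~\ref{lem:ls} with $(\Omega,Z)=(D\lambda(Y),Y)$ and with $(\Omega,Z)=(D,\lambda(Y))$. This gives $\widehat\tau$ with values in $[0,1]$ and $\widehat b$ with values in $\lambda([0,1])$. By \eqref{eq:approx}, integration of the tail bound, and $\alpha^*\le1/c_0$,
\begin{equation}\label{eq:nuis}
\E[(A+D)(\widehat\tau-\tau)^2]+\E[D(\widehat b-b)^2]\le Ca_{n,p}.
\end{equation}

On the second half, of size $N$, let $\widehat\alpha\in[0,1/c_0]^N$ be the minimum-norm minimizer of the convex function
\[
J(\alpha)=\max_{f\in\cN(\Theta)}\Big\{\big|\PN[(A-D\alpha)(f-\widehat\tau)]\big|-\PN[(A+D)(f-\widehat\tau)^2]\Big\}.
\]
These weights do not use the outcomes in the second half. With $h=f-\widehat\tau$, the variables $\pm(A-D\alpha^*)h-(A+D)h^2$ have mean $-\E_X[(A+D)h^2]$ and second moment at most $C\E_X[(A+D)h^2]$. Lemma~\ref{lem:max} gives $\E J(\widehat\alpha)\le\E J(\alpha^*)\le Ca_{n,p}$.

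The estimator is
\[
\PN\big[A\widehat\tau+D\widehat\alpha\,\lambda(Y)(Y-\widehat\tau)/\widehat b\,\big].
\]
Given the first half and all $(X_i,A_i,D_i)$, its variance is $O(1/n)$ and its mean is
\[
\PN[A\tau]-\PN[(A-D\widehat\alpha)(\tau-\widehat\tau)]+\PN[D\widehat\alpha(b/\widehat b-1)(\tau-\widehat\tau)].
\]
The first term estimates $\E[A\tau]$ with error $O(n^{-1/2})$. The third has expected absolute value $O(a_{n,p})$, by Cauchy--Schwarz and \eqref{eq:nuis}. For the second, choose $\tau^\circ\in\cN(\Theta)$ with $\|\tau-\tau^\circ\|\le C\zeta$. Its absolute value is at most
\[
J(\widehat\alpha)+\PN[(A+D)(\tau^\circ-\widehat\tau)^2]+C\,\PN|\tau-\tau^\circ|,
\]
which has expectation $O(a_{n,p})$. Summing over the six terms of $\Psi$ completes the proof. \hfill$\square$

\section{Upper Bound in Theorem~\ref{thm:exact}}\label{app:exact}

In $\cQ_p$, inverse probability weighting estimates every untilted term of \eqref{eq:psi} with error $O(n^{-1/2})=o(\eps_n)$. It remains to estimate
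\[
\vartheta=\E\,\tau_t\{F_{t,0}(\cdot\mid X)\}
\]
for each $t$ with $\gamma_t\ne0$. We drop the subscript $t$ and put $q=P(D_{t,0}=1)$.

Fix $\xi\in(0,1/4)$, and then fix $\nu>0$ sufficiently small given $\xi$. In this section $C$ may depend on $\xi$ but not on $\nu$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on both, and they are uniform over $\cQ_p$. Put $\zeta=\sqrt{p/n}=e^{-\ell/2}$. Then
\[
\eps_n=\zeta^2\ell,\qquad 1/\zeta=o(p),\qquad e^{-p}=o(\eps_n).
\]
``With high probability'' means outside an event of probability $O(e^{-p})$. The estimator below is bounded, so such events contribute $o(\eps_n)$ to its risk. We apply Lemmas~\ref{lem:max} and~\ref{lem:ls} with $x=p$.

With high probability the cell contains at least $(1-\xi)nq$ observations; otherwise return zero. Its pairs $(X,Y)$ are independent, with $X\sim N(0,I_p)$. Form three disjoint parts of sizes $N_1=N_3=\lfloor\xi nq\rfloor$ and $N_2=\lfloor(1-3\xi)nq\rfloor$.

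We use three standard facts about an expansion $g=\sum_jg_j\mathrm{He}_j$ in normalized Hermite polynomials. For standard normal $U,U^*$ with correlation $\rho$,
\begin{align}
\E|g(U)-\E\{g(U)\mid U^*\}|^2&=\textstyle\sum_j|g_j|^2(1-\rho^{2j}),\label{eq:h1}\\
\E|g(U)-g(U^*)|^2&=\textstyle2\sum_j|g_j|^2(1-\rho^j),\label{eq:h2}\\
\E|g^{(k)}(U)|^2&=\textstyle\sum_{j\ge k}|g_j|^2\,j!/(j-k)!.\label{eq:h3}
\end{align}

\textbf{STEP 1. A preliminary direction.} Let $Z=(\lambda,Y\lambda,\lambda^2,Y\lambda^2,Y^2\lambda^2)$, where $\lambda=\lambda(Y)$. Write $f(x)=\E[Z\mid X=x]$, which is a function of $\theta'x$, and put $V=\|f-\E f\|^2$.

On part 1, fit $f$ by least squares over $\cN(\Theta)$, where $\Theta$ is a $\zeta$-net of the sphere. The fit $\widetilde f$ is a function of $\widetilde\theta'x$ for some $\widetilde\theta\in\Theta$. By Lemma~\ref{lem:ls}, $\|\widetilde f-f\|^2=O(\zeta^2\ell)$ with high probability. Changing the sign of $\theta$ and reflecting the link if necessary, we may assume $\rho=\theta'\widetilde\theta\ge0$. Let $d=|\theta-\widetilde\theta|$. By \eqref{eq:h1},
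\[
\|\widetilde f-f\|^2\ge(1-\rho^2)V\ge(1-\rho)V=d^2V/2.
\]
Hence
\begin{equation}\label{eq:dV}
d^2V=O(\zeta^2\ell).
\end{equation}

\textbf{STEP 2. A coarse fit that rarely makes a large error.} We construct $\bar f$ from part 1 such that, with high probability,
\begin{equation}\label{eq:B}
P_X(B)=O(\zeta^2\log\ell)=o(\eps_n),\qquad B=\{x:|\bar f(x)-f(x)|_\infty>5\nu\}.
\end{equation}
It suffices to treat one coordinate, so in this step $Z$ and $f$ are scalar. Let $\cN_0=\cN(\Theta_0)$ for a $(1/\ell)$-net $\Theta_0$ of the sphere. Then $\log|\cN_0|=O(p\log\ell)$. By Lemma~\ref{lem:net}, some $f^\circ\in\cN_0$ satisfies
\[
P_X(|f^\circ-f|>\nu)\le P(C|U|/\ell>\nu/2)+P\{\zeta(1+U^2)>\nu/2\}=O(\zeta^2).
\]
For $a,b\in\cN_0$, define
\[
\sigma_{a,b}=\mathrm{sign}(b-a)\,\I(|b-a|>4\nu),\qquad U_{a,b}=\sigma_{a,b}(X)\{Z-a(X)\}-2\nu|\sigma_{a,b}(X)|.
\]
Let $\bar f$ minimize $\max_b\PN U_{a,b}$ over $a$. We have $U_{a,b}^2\le C|\sigma_{a,b}|$ and
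\[
\E U_{f^\circ,b}\le-\nu\E|\sigma_{f^\circ,b}|+O(\zeta^2),\qquad
\E U_{a,f^\circ}\ge\nu\E|\sigma_{a,f^\circ}|-O(\zeta^2).
\]
Apply Lemma~\ref{lem:max} to the families $U_{f^\circ,b}$ and $(\nu/2)\E|\sigma_{a,f^\circ}|-U_{a,f^\circ}$. With high probability,
\[
\tfrac\nu2\E_X|\sigma_{\bar f,f^\circ}|\le\PN U_{\bar f,f^\circ}+O(\zeta^2\log\ell)\le\max_b\PN U_{f^\circ,b}+O(\zeta^2\log\ell)=O(\zeta^2\log\ell).
\]
Together with the bound on $|f^\circ-f|$, this proves \eqref{eq:B}.

\textbf{STEP 3. Splitting the covariate space.} Let $\widehat F$ be the empirical law of $Y$ in part 1. By Hoeffding's inequality, $|\widehat F(Z)-\E f|_\infty\le\nu$ with high probability. From now on condition on part 1, and assume this bound, \eqref{eq:dV} and \eqref{eq:B}. Define
\[
S=\{x:|\bar f(x)-\widehat F(Z)|_\infty>7\nu\},\qquad \mathcal X_0=(S\cup B)^c.
\]
The set $S$ is computed from the data, whereas $B$ is used only in the analysis. On $S\setminus B$ we have $|f-\E f|_\infty>\nu$, so $P_X(S)\le V/\nu^2+P_X(B)$. Therefore
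\begin{equation}\label{eq:dS}
d^2P_X(S)=O(\zeta^2\ell).
\end{equation}
On $\mathcal X_0$ we have $|f-\widehat F(Z)|_\infty\le12\nu$.

Compute $u,v$ in \eqref{eq:uv} at $\widehat F$. Put $W=(u(Y),v(Y))'$ and $m(x)=\E[W\mid X=x]=g(\theta'x)$. Then
\[
\vartheta=\tau(\widehat F)+\E_X\Phi\{m(X)\},\qquad \Phi(m)=\frac{m_2}{1+m_1}.
\]
Both $W$ and $m$ lie in the box $[e^{-|\gamma|}-1,e^{|\gamma|}-1]\times[-e^{|\gamma|},e^{|\gamma|}]$, on which $\Phi$ is smooth. The entries of $W$ and $WW'$ are affine functions of $Z$ with bounded coefficients, and $\widehat F(W)=0$. Consequently $\|m-\E_Xm\|^2\le CV$, and on $\mathcal X_0$,
\begin{equation}\label{eq:flat}
|m(x)|_\infty\le C_1\nu,\qquad \E[WW'\mid X=x]\preceq\widehat F(WW')+C\nu I_2.
\end{equation}
Let $\Sigma=\widehat F(WW')+\xi I_2$, and define $\|a\|_*^2=\E_X[\I(X\in\mathcal X_0)\,a(X)'\Sigma^{-1}a(X)]$.

We next build nets that are finer near $\widetilde\theta$. For $K\ge1$, let $\Theta_K$ contain $\widetilde\theta$ and, for each $0\le j\le\lceil\log_2(1/\zeta)\rceil$, a $(2^{-j}/K)$-net of the unit vectors within $2^{1-j}$ of $\widetilde\theta$. Then
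\begin{equation}\label{eq:size}
\log|\cN(\Theta_K)|\le p\log(5K)+o(p).
\end{equation}
Some $\theta^\circ\in\Theta_K$ satisfies $|\theta-\theta^\circ|\le\max(d/K,\zeta)$. Let $m^\circ(x)=g^\circ(\theta^{\circ\prime}x)$, with $g^\circ$ from Lemma~\ref{lem:net}. If $|\theta-\theta^\circ|\le\zeta$, then $\|m-m^\circ\|^2=O(\zeta^2)$ by \eqref{eq:approx}. In the two approximation bounds below we may therefore assume $|\theta-\theta^\circ|\le d/K$.

\textbf{STEP 4. Estimation on $S$.} Take $K=\ell$. For any unit vector $a$, splitting at $(a'X)^2=4\ell$ gives
\[
\E_X[\I(X\in S)(a'X)^2]\le4\ell P_X(S)+O(\zeta^2).
\]
Since $g$ is Lipschitz, \eqref{eq:dS} yields
\[
\E_X[\I(X\in S)|m-m^\circ|^2]\le C\zeta^2+C\frac{d^2}{\ell^2}\{\ell P_X(S)+\zeta^2\}=O(\zeta^2).
\]
On $S$, let $\widehat m$ be the least squares fit over $\cN(\Theta_K)$ from part 2, with weight $\I(X\in S)$. By Lemma~\ref{lem:ls} and \eqref{eq:size}, with high probability,
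\begin{equation}\label{eq:onS}
\E_X[\I(X\in S)|m-\widehat m|^2]=O(\zeta^2\log\ell)=o(\eps_n).
\end{equation}

\textbf{STEP 5. Estimation outside $S$.} Now take $K=\ell\,\zeta^{-1/k}$ and $\cN=\cN(\Theta_K)$, with the corresponding $m^\circ$. By \eqref{eq:size},
\[
\log|\cN|\le\{1+o(1)\}\,p\ell/(2k).
\]
Let $J=\lceil\zeta^{-2/k}\rceil$. Use \eqref{eq:h2}, with $1-\rho^j\le j(1-\rho)$ for $j\le J$, and bound the terms $j>J$ by \eqref{eq:h3}. With \eqref{eq:dV}, this gives
\[
\|g(\theta'X)-g(\theta^{\circ\prime}X)\|^2\le CJ\,d^2V/K^2+CJ^{-k}=O(\zeta^2).
\]
Clip each coordinate of every member of $\cN$, including $m^\circ$, to $[-C_1\nu,C_1\nu]$. By \eqref{eq:flat}, clipping does not increase the Euclidean distance to $m$ on $\mathcal X_0$. Hence $\|m-m^\circ\|_*^2=O(\zeta^2)$.

Process part 2 sequentially. Start with uniform weights $Q_1$ on $\cN$, and define
\begin{align*}
\widehat m_i&=\textstyle\sum_{a\in\cN}Q_i(a)\,a,\\
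\chi_i(a)&=\I(X_i\notin S)\,\{a(X_i)-\widehat m_i(X_i)\}'\Sigma^{-1}\{W_i-\widehat m_i(X_i)\},\\
Q_{i+1}(a)&=Q_i(a)\{1+\chi_i(a)\}.
\end{align*}
We have $|\chi_i(a)|\le C\nu\le1/2$ and $\sum_aQ_i(a)\chi_i(a)=0$. Every $Q_i$ is therefore a probability vector. Write $\chi_i=\chi_i(m^\circ)$ and $y_i=\log(1+\chi_i)$. Since $Q_{N_2+1}(m^\circ)\le1$,
\begin{equation}\label{eq:regret}
\textstyle\sum_iy_i\le\log|\cN|.
\end{equation}

Let $\beta_i=\|m^\circ-\widehat m_i\|_*^2$, and let $\E_i$ condition on the observations before $i$. The set $B$ contributes $o(\eps_n)$ to $\E_i\chi_i$ and $\E_i\chi_i^2$. By Cauchy--Schwarz,
\[
\E_i\chi_i\ge\beta_i-\sqrt{\beta_i}\,\|m-m^\circ\|_*-o(\eps_n)\ge(1-\nu)\beta_i-o(\eps_n).
\]
For small $\nu$, \eqref{eq:flat} and the clipping give $\E_i[(W_i-\widehat m_i)(W_i-\widehat m_i)'\mid X_i]\preceq\Sigma$ on $\mathcal X_0$. Thus $\E_i\chi_i^2\le\beta_i+o(\eps_n)$. For $|z|\le1/2$ we have $\log(1+z)\ge z-z^2/2-|z|^3$ and $|\log(1+z)|\le2|z|$. It follows that
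\[
\E_ie^{-\nu y_i}\le1-\nu\E_iy_i+\nu^2\E_iy_i^2\le\exp\big[-\nu\{(\tfrac12-C\nu)\beta_i-r_n\}\big]
\]
for a deterministic sequence $r_n=o(\eps_n)$. Therefore $\exp[\nu\sum_i\{(\frac12-C\nu)\beta_i-r_n-y_i\}]$ has expectation at most one. By Markov's inequality and \eqref{eq:regret}, with probability at least $1-e^{-p}$,
\[
(\tfrac12-C\nu)\sum_i\beta_i\le\log|\cN|+N_2r_n+p/\nu\le\{1+o(1)\}\frac{p\ell}{2k}.
\]
Outside $S$, set $\widehat m=N_2^{-1}\sum_i\widehat m_i$. Jensen's inequality and $\|m-m^\circ\|_*^2=o(\eps_n)$ now give, for a constant $C_2$ and all large $n$,
\begin{equation}\label{eq:budget}
\|m-\widehat m\|_*^2\le b_n:=(1+C_2\nu)\frac{p\ell}{kN_2}.
\end{equation}

\textbf{STEP 6. The centered one-step estimator.} Using part 3, put
\[
\widehat\vartheta=\tau(\widehat F)+\PN\big[\Phi(\widehat m)+\nabla\Phi(\widehat m)'(W-\widehat m)\big]-\Sigma_{12}\,b_n/2.
\]
Given parts 1 and 2, its standard deviation is $O(n^{-1/2})=o(\eps_n)$. With $\Delta=m-\widehat m$, its conditional bias is
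\[
\E_X\big[\Phi(\widehat m)+\nabla\Phi(\widehat m)'\Delta-\Phi(m)\big]-\Sigma_{12}\,b_n/2.
\]
The integrand is at most $C|\Delta|^2$ in absolute value. By \eqref{eq:B} and \eqref{eq:onS}, the set $S\cup B$ contributes $o(\eps_n)$. On $\mathcal X_0$, both $m$ and $\widehat m$ are within $C\nu$ of zero. The quadratic term of $\Phi$ at zero is $-m_1m_2$, so there the integrand differs from $\Delta_1\Delta_2$ by at most $C\nu|\Delta|^2$.

Let $\sigma=\sqrt{\Sigma_{11}\Sigma_{22}}$. The matrix $\frac12\Sigma\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ has eigenvalues $(\Sigma_{12}\pm\sigma)/2$. Hence
\[
\tfrac12(\Sigma_{12}-\sigma)\,\Delta'\Sigma^{-1}\Delta\le\Delta_1\Delta_2\le\tfrac12(\Sigma_{12}+\sigma)\,\Delta'\Sigma^{-1}\Delta.
\]
The left coefficient is nonpositive and the right one is nonnegative. By \eqref{eq:budget}, $\E_X[\I(X\in\mathcal X_0)\Delta_1\Delta_2]$ thus lies within $\sigma b_n/2$ of $\Sigma_{12}b_n/2$.

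Since $\widehat F$ is a law on $\mathcal Y$, we have $\sigma\le\kappa+C_0\sqrt\xi$, where $C_0$ depends on neither $\xi$ nor $\nu$. Collecting terms,
\[
\limsup_n\ \sup_{\cQ_p}\frac{\E|\widehat\vartheta-\vartheta|}{\eps_n}\le\frac{(\kappa+C_0\sqrt\xi+C\nu)(1+C_2\nu)}{2kq(1-3\xi)}.
\]
Multiply by $P(R=0,T=1-t)=qw_t$ and sum over $t$. Letting $\nu\downarrow0$ and then $\xi\downarrow0$ gives $\limsup\cR_n(\cQ_p)/\eps_n\le(w_0\kappa_0+w_1\kappa_1)/(2k)$. With \eqref{eq:liminf}, this proves Theorem~\ref{thm:exact}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:alt}}\label{app:alt}

The tilted term of $\psi_t'$ has the form used in Appendix~\ref{app:rate}, with $A=1-R$ and $D=D_{t,1}$. Here $\alpha^*\le c_0^{-2}$, so that proof applies with weights in $[0,c_0^{-2}]$. In Appendices~\ref{app:lower} and~\ref{app:exact}, use the cell $D_{t,1}$ in place of $D_{t,0}$. The perturbation \eqref{eq:pert} again leaves the untilted term unchanged. The ratio $P(A=1)/P(D=1)$, which was $w_t$, is now $w_t'$. No other step changes. \hfill$\square$

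\end{document}
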